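\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\Nset}{\mathbb{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator*{\E}{E}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\sgn}{sgn}

\title[Lossless Voted Kernel Regularization]{Voted Kernel Regularization Needs $d+1$ Continuous Kernels to Be Lossless and Universal in Dimension $d \geq 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Voted Kernel Regularization minimizes an $\ell_1$-penalized hinge loss over combinations of $p$ kernels centered at the training points. Call the kernels lossless if, for every sample and every common penalty level, allowing arbitrary centers does not lower the optimum. We prove that on $[0,1]^d$, $d \geq 2$, the smallest lossless and universal family of continuous kernels has exactly $d+1$ members. The lower bound requires neither symmetry nor positive definiteness, and it allows the kernels to compensate for one another. Differentiable kernels and strictly monotone radial kernels do not count toward the $d+1$. The matching example is an explicit family of positive semi-definite kernels. It remains lossless under arbitrary penalty weights and, for fixed $d$, its worst-case margin on separated classes is optimal up to logarithmic factors among fixed finite families of bounded positive semi-definite kernels.
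\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The Voted Kernel Regularization (VKR) algorithm of \citet{CGKM15} combines functions $K_k(\cdot,z)$ drawn from several kernels $K_1,\ldots,K_p$, under a weighted $\ell_1$ penalty. Its learning guarantees cover arbitrary centers $z$, whereas its linear program uses only the $m$ training points, with $p$ coefficients for each. Section~3 of that paper argues that no generality is lost for positive definite kernels, since a feature vector can be projected onto the span of the sample.

The projection preserves the predictions on the sample, but it can increase the penalty. Take the kernel $e^{-(x-z)^2}$ on the line and two points $\pm t$ with labels $\pm 1$. Fitting them with unit margin requires coefficients of $\ell_1$-norm at least $1/(2t^2)$ if the centers are $\pm t$, and only $O(1/t)$ as $t \to 0$ if the centers are $\pm 1$. We may therefore ask whether the kernels can be chosen so that the reduction also preserves the objective, and how many coefficients per training point this takes.

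This paper answers both questions for continuous kernels on $[0,1]^d$, $d \geq 2$. We construct $d+1$ positive semi-definite (PSD) kernels whose combinations approximate every continuous function and for which the reduction is exact. We then show that no family of $d$ or fewer continuous kernels has these two properties, even if approximation is weakened to interpolation on finite sets. VKR accepts indefinite and non-symmetric kernels, and the lower bound covers them as well. It concerns exact equality of the two optima, and does not estimate the size of the gap.

The closest earlier work is that of \citet{SZH13}. For a single kernel, under nondegeneracy assumptions, they showed that an $\ell_1$ representer theorem is equivalent to all Lebesgue constants of kernel interpolation being at most one. They verified this for the exponential and Brownian bridge kernels in dimension one. \citet{LSZ21} extended the criterion to matrix-valued kernels for multi-task learning. In both settings there are as many coefficients as data values, and the criterion is a statement about the inverse of a kernel matrix. In VKR there are $pm$ coefficients for $m$ values. A function from one kernel may be rewritten using the others, so a lower bound cannot be obtained by applying that criterion to each kernel. \citet{AU21} proved a multi-kernel representer theorem in any dimension, but its centers are unknowns of the optimization problem. Other work bounds the performance of sample-centered expansions without asking for an exact reduction \citep{WZ05,BBS08}.

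Also related is the literature on Hilbert's thirteenth problem. \citet{Kol56,Kol57} represented continuous functions on the cube through $d+1$ maps into trees and then through $2d+1$ maps into the line, and \citet{Ste85} showed that $2d+1$ is optimal for $d \geq 2$. Our example uses staggered families of cubes, an idea due to Kolmogorov and developed by \citet{Ost65}. It also uses the maximum principle for ultrametric matrices, which goes back to \citet{MMS94}. Our main contribution is the converse: the representer property itself forces at least $d+1$ of the kernels to be locally one-dimensional. The proof turns the rewriting of kernel functions into a Markov chain and shows that a two-dimensional kernel would make this chain visit too many points.

Section~\ref{sec:prelims} gives the definitions and a geometric form of the problem. Section~\ref{sec:kernels} describes the $d+1$ kernels and their guarantees. Section~\ref{sec:lower} presents the lower bound and its consequences. The longer proofs are in the appendices.

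\section{Preliminaries}
\label{sec:prelims}

Let $\cX = [0,1]^d$. By a \emph{kernel} we mean any continuous function $\cX \times \cX \to \Rset$. Given kernels $K_1,\ldots,K_p$, we write $h_{k,z} = K_k(\cdot,z)$ and call $z$ the center. For a finite set $A$ and $\nu \in \Rset^A$, we identify $\nu$ with the measure $\sum_{x \in A} \nu_x \delta_x$ and write $\nu(f) = \sum_{x \in A} \nu_x f(x)$.

Let $S = ((x_1,y_1),\ldots,(x_m,y_m))$ be a sample in $\cX \times \{-1,+1\}$. For penalties $\Lambda \in [0,\infty)^p$ and a set of allowed centers $Z \subseteq \cX$, define
\begin{equation*}
\OPT(S,\Lambda,Z) = \inf_{\alpha}\ \frac1m \sum_{i=1}^m \max\Big(0,\, 1 - y_i \sum_{k,z} \alpha_{k,z} h_{k,z}(x_i)\Big) + \sum_{k,z} \Lambda_k |\alpha_{k,z}|,
\end{equation*}
where $\alpha$ ranges over finitely supported functions on $\{1,\ldots,p\} \times Z$. VKR solves this problem with $Z = \{x_1,\ldots,x_m\}$ and $\Lambda_k = \lambda r_k + \beta$. Here $r_k$ is the empirical Rademacher complexity of $\{\pm h_{k,z} \colon z \in \cX\}$, and $\lambda,\beta \geq 0$ are parameters. We study the identity
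\begin{equation}
\label{eq:exact}
\OPT(S,\Lambda,\{x_1,\ldots,x_m\}) = \OPT(S,\Lambda,\cX).
\end{equation}

The family is \emph{lossless} if \eqref{eq:exact} holds for all $S$ and all $\Lambda = (\beta,\ldots,\beta)$ with $\beta > 0$. Any other fixed positive ratios between the penalties reduce to this case by rescaling the kernels. The family is \emph{universal} if the functions $h_{k,z}$ span a dense subspace of $C(\cX)$. It is \emph{interpolating} if their restrictions span $\Rset^A$ for every finite $A \subset \cX$. Every universal family is interpolating.

The next lemma is the analogue for our setting of the criterion of \citet{SZH13}.

\begin{lemma}
\label{lem:hull}
The following are equivalent.
\begin{enumerate}
\item[(a)] The family is lossless.
\item[(b)] For every nonempty finite $A \subset \cX$, every $\nu \in \Rset^A$ and all $k,z$,
\[
|\nu(h_{k,z})| \leq \max_{l \leq p,\, x \in A} |\nu(h_{l,x})|.
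\]
\item[(c)] For every nonempty finite $A \subset \cX$, each $h_{k,z}$ agrees on $A$ with a convex combination of the functions $\pm h_{l,x}$, $l \leq p$, $x \in A$.
\end{enumerate}
\end{lemma}

\begin{proof}
The separation theorem in $\Rset^A$ shows that (b) and (c) are equivalent. Under (c), replacing each $h_{k,z}$ by its convex combination preserves the loss and does not increase $\|\alpha\|_1$, which gives (a).

Suppose that (b) fails. After a small perturbation and a rescaling, the entries of $\nu$ are nonzero integers. Let $S$ consist of $|\nu_x|$ copies of $(x,\sgn \nu_x)$ for each $x \in A$, and choose $\beta$ with
\[
\max_{l \leq p,\, x \in A} |\nu(h_{l,x})| < m\beta < |\nu(h_{k,z})|.
\]
The average hinge loss of $f$ is at least $1 - \nu(f)/m$, with equality if $|f| \leq 1$ on $A$. With centers in $A$, the unique minimizer is thus $\alpha = 0$, with value $1$. A small multiple of $h_{k,z}$ of the appropriate sign has value less than $1$. Hence (a) fails.
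\end{proof}

\section{A Lossless Family of $d+1$ Kernels}
\label{sec:kernels}

In this section, we define the kernels and state their guarantees. Each kernel measures how often two points share a cube in a multiscale system of cubes separated by thin gaps. The gaps have random width, which makes the kernel continuous. The width is drawn from a Cantor set, which keeps the cubes of one system nested or disjoint.

Let $B = 6d+7$, and let $\theta_k = k/(d+1)$ for $k = 1,\ldots,d+1$. With independent uniform bits $\xi_i \in \{0,1\}$, set
\[
\tau = \frac2B + \sum_{i \geq 2} \xi_i B^{-i}.
\]
For a level $j \geq 1$ and $n \in \Zset^d$, define the open cube
\[
Q_{k,j,n,\tau} = \prod_{i=1}^d \Big( \frac{n_i + \theta_k + \tau}{B^j},\ \frac{n_i + 1 + \theta_k - \tau}{B^j} \Big).
\]
With the weights $w_j = 1/(j(j+1))$, the kernels are
\begin{equation}
\label{eq:kernels}
K_k(x,z) = \sum_{j \geq 1} w_j \Pr_\tau \big[\, x,z \in Q_{k,j,n,\tau} \text{ for some } n \,\big].
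\end{equation}

\begin{theorem}
\label{th:upper}
For every $d \geq 1$, the $d+1$ functions \eqref{eq:kernels} are continuous PSD kernels with values in $[0,1]$, and they form a universal family. They satisfy \eqref{eq:exact} for every sample $S$ and every $\Lambda \in [0,\infty)^{d+1}$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It shows that each kernel satisfies Lemma~\ref{lem:hull}(c) on its own. The penalties may therefore depend on the data, as they do in VKR, and the hinge loss may be replaced by any function of the predictions on the sample. Lemma~3 of \citet{CGKM15} gives $r_k \leq 1/\sqrt m$ for these kernels.

Universality would be of little use if it came with very small margins. Let
\[
\rho(S) = \max_{\|\alpha\|_1 \leq 1}\ \min_{i \leq m}\ y_i \sum_{k,j} \alpha_{k,j} K_k(x_i,x_j)
\]
be the best margin available with centers in the sample. Call $S$ \emph{$\delta$-separated} if points with opposite labels are at $\ell_\infty$-distance at least $\delta$.

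\begin{proposition}
\label{prop:margin}
Let $0 < \delta \leq 1/2$. For the kernels \eqref{eq:kernels}, every $\delta$-separated sample satisfies
\[
\rho(S) \geq c_d\, \delta^d / \log^2(1/\delta).
\]
For any $p$ PSD kernels with $K_k(x,x) \leq 1$ for all $x$, some $\delta$-separated sample satisfies
\[
\rho(S) \leq C_{d,p}\, \delta^d \sqrt{\log(1/\delta)}.
\]
The positive constants depend only on their subscripts.
\end{proposition}

This is also proved in Appendix~\ref{app:upper}. In fixed dimension, losslessness thus costs at most a polylogarithmic factor in the worst-case margin on separated classes.

\section{Lower Bound}
\label{sec:lower}

In this section, we show that the number $d+1$ cannot be reduced. A \emph{subcube} is a closed axis-parallel cube in $\cX$ with nonempty interior. A family of continuous functions on a subcube $U$ is \emph{thin} if, for any two members $u$ and $u'$, the set $\{(u(z),u'(z)) \colon z \in U\}$ has empty interior in $\Rset^2$. A kernel $K$ is \emph{thin on $U$} if the family $\{K(s,\cdot) \colon s \in U\}$ is thin. Informally, moving the center within $U$ changes the kernel function with only one degree of freedom.

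\begin{theorem}
\label{th:lower}
Let $d \geq 2$, and let $K_1,\ldots,K_p$ be a lossless and interpolating family of continuous kernels on $[0,1]^d$, not necessarily symmetric. Then $p \geq d+1$. More precisely, there are a subcube $U$ and at least $d+1$ indices $k$ such that
\begin{enumerate}
\item[(i)] $K_k$ is thin on $U$, and
\item[(ii)] for some $s \in \cX$, the function $K_k(s,\cdot)$ fails to be differentiable at some interior point of $\cX$.
\end{enumerate}
\end{theorem}

The proof, in Appendices~\ref{app:lower} and~\ref{app:thin}, has three steps. We first pass to a small subcube and discard kernels until none is redundant. Each remaining kernel then has a linear functional that is maximized at a prescribed center. Next, we use these functionals to show that a Markov chain on the kernel functions travels between nearby centers with probability close to one. Its coordinates are bounded sub- or supermartingales, and their quadratic variation allows this only if the kernel is thin. Finally, $d$ thin kernels cannot interpolate: there are sets of $n^d$ centers at which they provide at most $dn$ distinct functions on $U$.

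\subsection{Standard kernels}
Polynomial and Gaussian kernels do not satisfy (ii). A kernel $\varphi(\|x-z\|_2)$ with $\varphi$ continuous and strictly monotone, such as a Laplace or Mat\'ern kernel, does not satisfy (i). Indeed, the map $z \mapsto (\|s-z\|_2, \|s'-z\|_2)$ has rank two whenever $s,s',z$ are not collinear. Hence, for $d \geq 2$, no finite interpolating family of such kernels is lossless, and adding them to a family does not reduce the number of other kernels required. The proof of Lemma~\ref{lem:hull} shows how the failure appears: on some sample, VKR returns the zero function although a single function centered elsewhere improves the objective.

\subsection{One coefficient per point}
Let $d \geq 2$, and let $\bar K$ be a convex combination of the kernels \eqref{eq:kernels} with positive weights. It is strictly positive definite, because the kernels are PSD and jointly interpolating. By Theorem~\ref{th:lower}, $\bar K$ alone is not lossless. The separate coefficients that distinguish VKR from learning a single combined kernel are therefore essential in Theorem~\ref{th:upper}. On the other hand, $K_1,\ldots,K_{d+1},\bar K$ is lossless by Lemma~\ref{lem:hull}(c), so a lossless family can have members that are not lossless.

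\subsection{The assumptions}
None of the assumptions can be removed. The constant kernel is lossless but not interpolating. The discontinuous function $1_{x=z}$ is lossless and interpolating in every dimension. For $d = 1$, the single kernel $e^{-|x-z|}$ has both properties \citep{SZH13}.

\section{Conclusion}

On $[0,1]^d$ with $d \geq 2$, the restriction of VKR to centers in the sample can be made exact for a universal family of continuous kernels. This takes $d+1$ coefficients per training point, and giving up symmetry or positive definiteness saves none of them. We do not know how many kernels are needed if the penalty may grow by a constant factor. Our Markov chain relies on the factor being exactly one, so that question needs another method.

\begin{thebibliography}{99}

\bibitem[Aziznejad and Unser(2021)]{AU21}
S.~Aziznejad and M.~Unser. Multi-kernel regression with sparsity constraint. \emph{SIAM J. Math. Data Sci.}, 3, 2021. arXiv:1811.00836.

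\bibitem[Balcan et~al.(2008)]{BBS08}
M.-F. Balcan, A.~Blum, and N.~Srebro. Improved guarantees for learning via similarity functions. In \emph{COLT}, 2008.

\bibitem[Banaszczyk(1998)]{Ban98}
W.~Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. \emph{Random Structures Algorithms}, 12:351--360, 1998.

\bibitem[Cortes et~al.(2015)]{CGKM15}
C.~Cortes, P.~Goyal, V.~Kuznetsov, and M.~Mohri. Voted kernel regularization. arXiv preprint, September 2015.

\bibitem[Hurewicz and Wallman(1941)]{HW41}
W.~Hurewicz and H.~Wallman. \emph{Dimension Theory}. Princeton University Press, 1941.

\bibitem[Kolmogorov(1956)]{Kol56}
A.~N. Kolmogorov. On the representation of continuous functions of several variables by superpositions of continuous functions of a smaller number of variables. \emph{Dokl. Akad. Nauk SSSR}, 108:179--182, 1956.

\bibitem[Kolmogorov(1957)]{Kol57}
A.~N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR}, 114:953--956, 1957.

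\bibitem[Kronrod(1950)]{Kro50}
A.~S. Kronrod. On functions of two variables. \emph{Uspekhi Mat. Nauk}, 5(1):24--134, 1950.

\bibitem[Kuratowski(1968)]{Kur68}
K.~Kuratowski. \emph{Topology}, volume II. Academic Press, 1968.

\bibitem[Lin et~al.(2021)]{LSZ21}
R.~Lin, G.~Song, and H.~Zhang. Multi-task learning in vector-valued reproducing kernel Banach spaces with the $\ell^1$ norm. \emph{J. Complexity}, 63, 2021. arXiv:1901.01036.

\bibitem[Mart\'inez et~al.(1994)]{MMS94}
S.~Mart\'inez, G.~Michon, and J.~San Mart\'in. Inverse of strictly ultrametric matrices are of Stieltjes type. \emph{SIAM J. Matrix Anal. Appl.}, 15:98--106, 1994.

\bibitem[Ostrand(1965)]{Ost65}
P.~A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. \emph{Bull. Amer. Math. Soc.}, 71:619--622, 1965.

\bibitem[Song et~al.(2013)]{SZH13}
G.~Song, H.~Zhang, and F.~J. Hickernell. Reproducing kernel Banach spaces with the $\ell^1$ norm. \emph{Appl. Comput. Harmon. Anal.}, 34:96--116, 2013. arXiv:1101.4388.

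\bibitem[Sternfeld(1985)]{Ste85}
Y.~Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. \emph{Israel J. Math.}, 50:13--53, 1985.

\bibitem[Wu and Zhou(2005)]{WZ05}
Q.~Wu and D.-X. Zhou. SVM soft margin classifiers: linear programming versus quadratic programming. \emph{Neural Computation}, 17:1160--1187, 2005.

\end{thebibliography}

\appendix

\section{Proofs for the Construction}
\label{app:upper}

\begin{lemma}
\label{lem:cubes}
For fixed $k$, any two cubes $Q_{k,j,n,\tau}$ and $Q_{k,j',n',\tau'}$ are nested or disjoint. For every $x \in \cX$ and $j \geq 1$, there is a $k$ such that, for every value of $\tau$, the point $x$ lies in some $Q_{k,j,n,\tau}$.
\end{lemma}

\begin{proof}
We have $2/B \leq \tau < 3/B$. For $i \geq 1$, the fractional part of $B^i \tau$ is at most $1/(B-1) < 2/B$. Since $B \equiv 1 \pmod{d+1}$, we also have $B^i \theta_k \equiv \theta_k \pmod 1$.

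Two cubes of the same level are nested if $n = n'$ and disjoint otherwise. Let $j < j'$, and let $e$ be an endpoint of one of the intervals defining a cube of level $j$. Then $B^{j'} e - \theta_k \equiv \pm B^{j'-j}\tau \pmod 1$ is at distance less than $2/B \leq \tau'$ from an integer. So $e$ lies in no interval of level $j'$. Each interval of level $j'$ is therefore contained in, or disjoint from, each interval of level $j$, and the same holds for their products.

For the second claim, say that coordinate $i$ excludes $k$ if $B^j x_i - \theta_k$ is within $3/B$ of an integer. Since $6/B < 1/(d+1)$, each of the $d$ coordinates excludes at most one of the $d+1$ indices. Any remaining index has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The values lie in $[0,1]$ since $\sum_j w_j = 1$. Fix $j$ and $(x,z)$. For all but finitely many $\tau$, the indicator of the event in \eqref{eq:kernels} is constant near $(x,z)$. As the law of $\tau$ has no atoms, continuity follows by dominated convergence. For any finite signed measure $\mu$ on $\cX$,
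\begin{equation}
\label{eq:energy}
\iint K_k \, d\mu \, d\mu = \sum_{j \geq 1} w_j \E_\tau \sum_n \mu(Q_{k,j,n,\tau})^2,
\end{equation}
so $K_k$ is PSD.

\emph{Losslessness.} Fix $k$, a nonempty finite set $A$ and $\nu \in \Rset^A$, and put $g(z) = \nu(h_{k,z})$. We show that
\begin{equation}
\label{eq:max}
g(z) \leq \max\big(0, \max_{x \in A} g(x)\big) \qquad \text{for all } z \in \cX.
\end{equation}
Let $\pi$ be the measure on the cubes of system $k$ given by the weights $w_j$, counting measure in $n$, and the law of $\tau$. Then $g(z) = \int 1_{z \in Q}\, \nu(Q)\, d\pi(Q)$. By Lemma~\ref{lem:cubes}, the nonempty traces $Q \cap A$ form a finite forest under inclusion. For a trace $C$, let
\[
c_C = \pi\{Q \colon Q \cap A = C\} \in [0,1], \qquad G(C) = \sum_{C' \supseteq C} c_{C'}\, \nu(C'),
\]
where the sum is over traces. The number $G(C) - c_C \nu(C)$ is the value of $G$ at the parent of $C$, or $0$ if $C$ is a root.

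If no cube containing $z$ meets $A$, then $g(z) = 0$. Otherwise, the nonempty traces of the cubes containing $z$ form a chain. Let $C$ be the smallest, and let $Q \ni z$ have trace $C$. A cube whose trace strictly contains $C$ must contain $Q$, and hence $z$. Thus $g(z)$ lies between $G(C)$ and $G(C) - c_C\nu(C)$. It remains to show that, if $M = \max_C G(C)$ is positive, then $g(x) = M$ for some $x \in A$.

An inclusion-maximal trace with $G(C) = M$ has $c_C \nu(C) > 0$, and so $\nu(C) > 0$. Now choose $C$ inclusion-minimal among the traces with $G(C) = M$ and $\nu(C) > 0$. If the children of $C$ covered $C$, one of them, $C'$, would have $\nu(C') > 0$ and $G(C') \geq M$, contrary to minimality. So some $x \in C$ lies in no child of $C$, and $g(x) = G(C) = M$. This proves \eqref{eq:max}.

Applying \eqref{eq:max} to $\pm\nu$ gives Lemma~\ref{lem:hull}(b), and hence (c), for the single kernel $K_k$. All its centers can thus be moved to the sample without changing the predictions there or increasing $\sum_z |\alpha_{k,z}|$. This proves \eqref{eq:exact} for every $\Lambda$.

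\emph{Universality.} By the Hahn--Banach and Riesz theorems, it suffices to show that a finite signed measure $\mu$ annihilating all $h_{k,z}$ is zero. For such a measure, \eqref{eq:energy} vanishes. For all $k$ and $j$, we can therefore choose $\tau$ with $\mu(Q_{k,j,n,\tau}) = 0$ for all $n$. Let $O_{k,j}$ be the union of these disjoint cubes, intersected with $\cX$. By Lemma~\ref{lem:cubes}, $\bigcup_k O_{k,j} = \cX$.

Let $\sigma = d\mu/d|\mu|$, and choose a continuous $f$ with $\int |\sigma - f|\, d|\mu| \leq \e$. Let $\omega$ be the modulus of continuity of $f$ for the $\ell_\infty$-distance. Subtracting a constant from $f$ on each cube gives
\[
|\mu|(O_{k,j}) = \int_{O_{k,j}} \sigma\, d\mu \leq \e + \int_{O_{k,j}} f\, d\mu \leq \e + \omega(B^{-j})\, |\mu|(\cX).
\]
Summing over $k$ and letting $j \to \infty$ yields $|\mu|(\cX) \leq (d+1)\e$. Hence $\mu = 0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
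For a probability vector $P \in \Rset^m$, let $\nu_P = \sum_i P_i y_i \delta_{x_i}$. By the minimax theorem,
\begin{equation}
\label{eq:minimax}
\rho(S) = \min_P \max_{k,i} |\nu_P(h_{k,x_i})|.
\end{equation}
Let $j \geq 1$ be the least integer with $B^{-j} \leq \delta$, so that $B^j \leq B/\delta$. For each $\tau$, at most $N = (d+1)(B^j+1)^d$ cubes of level $j$ meet $\cX$. They cover $\cX$, and none contains points of both labels. Hence $\sum_{k,n} |\nu_P(Q_{k,j,n,\tau})| \geq 1$. The Cauchy--Schwarz inequality and \eqref{eq:energy} give
\[
\frac{w_j}{N} \leq \sum_k \iint K_k\, d\nu_P\, d\nu_P \leq (d+1) \max_{k,i} |\nu_P(h_{k,x_i})|,
\]
which proves the first claim.

For the second, we use the theorem of \citet{Ban98}: if $v_1,\ldots,v_m$ lie in the unit ball of a Euclidean space and $\mathcal C$ is a closed convex set of standard Gaussian measure at least $1/2$, then $\sum_i y_i v_i \in 5\,\mathcal C$ for some signs $y_i$. Let $x_1,\ldots,x_m$ enumerate $(\delta\Zset)^d \cap \cX$, so that $\delta^{-d} \leq m \leq (2/\delta)^d$. Write $K_k(x_i,x_l) = \langle \phi_{k,i}, \phi_{k,l}\rangle$, using orthogonal subspaces for different $k$. Take $v_i = p^{-1/2}\sum_k \phi_{k,i}$ and
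\[
\mathcal C = \big\{v \colon |\langle v, \phi_{k,l}\rangle| \leq \sqrt{2\log(4pm)} \text{ for all } k,l \big\}.
\]
This set has Gaussian measure at least $1/2$ by a union bound. Using the resulting signs as labels and the uniform $P$ in \eqref{eq:minimax} gives $\rho(S) \leq 5\sqrt{2p\log(4pm)}/m$.
\end{proof}

\section{Proof of the Lower Bound}
\label{app:lower}

Throughout this appendix, the family is lossless and interpolating. After a common rescaling, $|K_k| \leq 1$ for all $k$. For $I \subseteq \{1,\ldots,p\}$ and $A \subseteq \cX$, let
\[
H_I(A) = \{\pm h_{k,z} \colon k \in I,\ z \in A\}.
\]

\subsection{Removing redundant kernels}

A \emph{model} $(U,I,A_0,E)$ consists of a subcube $U$, an index set $I$, a nonempty finite set $A_0 \subset \cX$, and a finite set $E = -E$ of continuous functions bounded by $1$, with $0 \in E$. We require that for every finite $A \subset U$, possibly empty:
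\begin{enumerate}
\item[(M1)] each $h \in H_I(U)$ agrees on $A_0 \cup A$ with a convex combination of elements of $E \cup H_I(A)$;
\item[(M2)] the restrictions of the elements of $E \cup H_I(A)$ to $A$ span $\Rset^A$.
\end{enumerate}
By Lemma~\ref{lem:hull}(c) and interpolation, a model is given by $U = \cX$, $I = \{1,\ldots,p\}$, any singleton $A_0$, and $E = \{0\} \cup H_I(A_0)$.

Two operations preserve (M1) and (M2). We may \emph{shrink} $U$ to a smaller subcube. We may also \emph{anchor} a point $s \in U$, by adding $s$ to $A_0$ and $H_I(\{s\})$ to $E$. A \emph{refinement} is a finite sequence of these operations.

Fix a model with $|I|$ as small as possible. Its refinements have the same $I$, so they are minimal too. By (M2), $I$ is nonempty. Minimality has the following consequence:
\begin{enumerate}
\item[(N)] for $k \in I$ and any subcube $V \subseteq U$, the functions $h_{k,z}$, $z \in V$, do not all agree on $A_0 \cup V$.
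\end{enumerate}
Otherwise we could shrink to $V$, add one pair $\pm h_{k,z}$ to $E$, and delete $k$ from $I$.

For $k \in I$ and a sign $\sigma$, call $\{\sigma h_{k,z} \colon z \in U\}$ the \emph{sheet} $(k,\sigma)$. The model is \emph{separated} if functions from different sheets never agree on $A_0$. Refinements of a separated model are separated.

\begin{lemma}
\label{lem:separate}
A minimal model has a separated refinement.
\end{lemma}

\begin{proof}
Let $(k,\sigma) \neq (l,\sigma')$. Suppose that $\sigma K_k(s,z) = \sigma' K_l(s,z)$ for all $s \in A_0 \cup U$ and $z \in U$. Then $K_k$ duplicates another kernel up to sign there, or vanishes there, and $k$ could be deleted. So the two sides differ at some $(s,z)$. Anchor $s$ if it is not in $A_0$. Then shrink to a subcube containing $z$ on which $\sigma K_k(s,\cdot)$ and $\sigma' K_l(s,\cdot)$ have disjoint ranges. Repeat for each pair of sheets.
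\end{proof}

\begin{lemma}
\label{lem:expose}
Let $k \in I$ in a separated minimal model. There are a refinement, a vector $\nu^0 \in \Rset^{A_0}$ and $a \in \Rset$ such that $\nu^x = \nu^0 + a\delta_x$ satisfies, for all $x,z \in U$,
\begin{gather}
\label{eq:gap}
\nu^x(h) \leq \nu^x(h_{k,x}) - 1 \quad \text{if $h$ is in $E$ or in a sheet other than $(k,+)$},\\
\label{eq:D}
0 \leq D(z,x) := \nu^x(h_{k,x}) - \nu^x(h_{k,z}) \leq \tfrac12 .
\end{gather}
\end{lemma}

\begin{proof}
A \emph{test} consists of a list $x_1,\ldots,x_n \in U$, real coefficients $a_1,\ldots,a_n$, and $\nu^0 \in \Rset^{A_0}$. Repeated points and zero coefficients are allowed. Put $\nu = \nu^0 + \sum_i a_i \delta_{x_i}$. The \emph{candidates} are the elements of $E$ and the triples $(i,l,\sigma)$ with $l \in I$, where a triple stands for $\sigma h_{l,x_i}$. The \emph{winners} are the candidates on which $\nu$ is largest. A test is \emph{good} if every winner is a triple with $l = k$.

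Good tests exist. Otherwise, for every finite $A \subset U$, the sets $E \cup H_I(A)$ and $E \cup H_{I \setminus \{k\}}(A)$, restricted to $A_0 \cup A$, would have the same support function. They would then have the same convex hull, and $k$ could be deleted.

Choose a good test with the least number $r$ of winners, and let $M$ be the winning value. A small perturbation of the points and coefficients creates no new winner. By the choice of $r$, it removes none either. Perturbing $\nu^0$ thus shows that all winners agree on $A_0$. By separation they have the same sign, which we take to be $+$, replacing $\nu$ by $-\nu$ if necessary.

By (M1), every $h \in H_I(U)$ agrees on $A_0 \cup \{x_1,\ldots,x_n\}$ with a convex combination of candidates, so $\nu(h) \leq M$. If equality holds, the combination uses only winners, and $h$ agrees with them on $A_0$. By separation,
\begin{equation}
\label{eq:strict}
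\nu(h) < M \quad \text{on every sheet other than } (k,+).
\end{equation}

We claim that $r = 1$. Suppose that $(1,k,+)$ and $(2,k,+)$ are both winners. By (N), we can move $x_1$ slightly so that $K_k(s,x_1) \neq K_k(s,x_2)$ for some $s \in A_0 \cup U$. The new test has the same winners, so the preceding conclusions apply to it. In particular $s \notin A_0$. Append $x_{n+1} = s$ with coefficient $0$. By \eqref{eq:strict}, the only possible new winner is $(n+1,k,+)$. Now change this coefficient to $\e$ or to $-\e$, for a small $\e > 0$. Of the at most $r+1$ winners, there remain those with the largest value at $s$, or those with the smallest. These two sets are disjoint. One of the two tests is therefore good with at most $(r+1)/2 < r$ winners, a contradiction.

Let $(1,k,+)$ be the unique winner. By \eqref{eq:strict} and compactness, $\nu(h_{k,x_1}) - \nu(h)$ is bounded below by a positive constant as $h$ ranges over $E$, $H_I(\{x_2,\ldots,x_n\})$ and the other sheets. By continuity, this remains true when $x_1$ is replaced, both in $\nu$ and in $h_{k,x_1}$, by any point of a small subcube containing it. Anchor $x_2,\ldots,x_n$, absorb their coefficients into $\nu^0$, shrink to that subcube, and rescale $\nu$. This gives \eqref{eq:gap}. Then (M1) with $A = \{x\}$ gives $D \geq 0$. Since $D$ is continuous and vanishes on the diagonal, shrinking once more gives $D \leq 1/2$.
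\end{proof}

\subsection{The remaining kernels are thin}

The next argument is a discrete relative of the classical fact that planar Brownian motion does not hit points.

\begin{lemma}
\label{lem:thin}
In the model given by Lemma~\ref{lem:expose}, $K_k$ is thin on $U$.
\end{lemma}

\begin{proof}
Suppose that, for some $s,s' \in U$, the image of $U$ under $z \mapsto (K_k(s,z), K_k(s',z))$ contains a square of side $b > 0$. For an integer $n$, choose a set $G \subset U$ of $n^2$ points whose images are at mutual Euclidean distance at least $b/n$. Let $T = G \cup \{s,s'\}$. In this proof, we identify functions that agree on $A_0 \cup T$.

\emph{The chain.} The states are the elements of $E \cup H_I(T)$. The states $h_{k,z}$, $z \in T$, are \emph{live}. Those coming from $E$ or another sheet are \emph{dead}. By \eqref{eq:gap}, no state is both. Dead states are absorbing. For a live state $v$, let $Z(v) = \{z \in T \colon h_{k,z} = v\}$. Applying (M1) with $A = T \setminus Z(v)$ gives transition probabilities with $P(v,v) = 0$ and
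\[
\sum_{v'} P(v,v')\, v'(t) = v(t) \qquad \text{for all } t \in A_0 \cup (T \setminus Z(v)).
\]
Let $(Y_j)_{j \geq 0}$ be the resulting Markov chain. For $t \in A_0$, the coordinate $Y_j(t)$ is a martingale. For $t \in T$, it has zero drift at every state except possibly the single state $h_{k,t}$. It is therefore a submartingale or a supermartingale. All coordinates are bounded, so $Y_j$ converges almost surely. As the state space is finite and live states have no loops, the chain ends at a dead state $Y_\infty$.

Let $x,z \in T$, and start the chain at $h_{k,z}$. The process $\nu^x(Y_j)$, stopped on reaching $h_{k,x}$, is a bounded martingale. Optional stopping and \eqref{eq:gap} give
\begin{equation}
\label{eq:hit}
\Pr[\,Y \text{ never visits } h_{k,x} \mid Y_0 = h_{k,z}\,] \leq D(z,x).
\end{equation}
The function $D$ does not depend on $T$.

Call the states $h_{k,x}$, $x \in G$, \emph{marked}. They are distinct, since they differ at $s$ or $s'$. Start the chain at a marked state and put $t_0 = 0$. Let $t_{i+1}$ be the first time after $t_i$ at which the chain is at a marked state other than $Y_{t_i}$, or $\infty$ if there is none. If $t_{i+1} < \infty$, we count one \emph{move from} $Y_{t_i}$. Let $L$ be the total number of moves.

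\emph{There are few moves.} For a suitable sign, $W_j = 1 \pm Y_j(s)$ is a submartingale with values in $[0,2]$. Optional stopping gives $\E[W_{t_i}(W_{t_{i+1}} - W_{t_i})] \geq 0$, and hence
\[
\sum_i \E\big[(W_{t_{i+1}} - W_{t_i})^2\big] \leq \sum_i \big(\E[W_{t_{i+1}}^2] - \E[W_{t_i}^2]\big) \leq 4.
\]
The same holds for $s'$. In each move, the two squared increments add up to at least $b^2/n^2$. Therefore
\begin{equation}
\label{eq:few}
\E[L] \leq 8n^2/b^2.
\end{equation}

\emph{There are many moves.} Fix $0 < \e \leq 1/4$. Partition $U$ into $N_\e$ sets such that $D(z,x) \leq \e$ whenever $z$ and $x$ are in the same set. The number $N_\e$ is independent of $n$. All but at most $N_\e$ points $x \in G$ share their set with another point $x' \in G$. Consider such a point $x$. By \eqref{eq:D} and \eqref{eq:hit}, the chain visits $h_{k,x}$ with probability at least $1/2$. By the strong Markov property, it then makes at least $r$ round trips to $h_{k,x'}$ and back with probability at least $(1-\e)^{2r}$. Each round trip contains a move from $h_{k,x}$. The expected number of moves from $h_{k,x}$ is thus at least
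\[
\frac12 \sum_{r \geq 1} (1-2\e)^r \geq \frac1{8\e}.
\]
Summing over $x$ gives $\E[L] \geq (n^2 - N_\e)/(8\e)$. Comparing with \eqref{eq:few} and letting $n \to \infty$, we obtain $b^2 \leq 64\e$. Since $\e$ is arbitrary, this contradicts $b > 0$.
\end{proof}

\begin{lemma}
\label{lem:rough}
In the model given by Lemma~\ref{lem:expose}, some $K_k(s,\cdot)$ with $s \in A_0 \cup U$ fails to be differentiable at some interior point of $U$.
\end{lemma}

\begin{proof}
Suppose otherwise. Fix an interior point $x$ of $U$ and $s \in A_0 \cup U$. Let $\nu = \nu^x + \e\delta_s$, where $\e = \pm 1/2$ is chosen so that $\e K_k(s,x) \geq \e K_k(s,s)$. Let $A = \{x,s\} \cap U$. By \eqref{eq:gap} and \eqref{eq:D}, $h_{k,x}$ maximizes $\nu$ over $E \cup H_I(A)$. By (M1), the function $z \mapsto \nu(h_{k,z})$ attains its maximum over $U$ at $x$. So does $z \mapsto \nu^x(h_{k,z})$. Subtracting their gradients shows that the gradient of $K_k(s,\cdot)$ vanishes at $x$. Hence $K_k(s,\cdot)$ is constant on $U$ for every $s \in A_0 \cup U$, which contradicts (N).
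\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take a minimal model and separate it by Lemma~\ref{lem:separate}. Apply Lemmas~\ref{lem:expose}, \ref{lem:thin} and~\ref{lem:rough} to each $k \in I$ in turn. Thinness is preserved by shrinking, so in the final model every $k \in I$ satisfies (i) and (ii).

For $k \in I$, let $\cU_k$ consist of the functions $K_k(s,\cdot)$ on $U$, with $s$ in a countable dense subset of $U$. If all members of $\cU_k$ take the same value at $z$ as at $z'$, then $h_{k,z} = h_{k,z'}$ on $U$. In the notation of Lemma~\ref{lem:count} below, (M2) therefore implies
\[
|A| \leq |E| + \sum_{k \in I} N_k(A) \qquad \text{for every finite } A \subset U.
\]
By that lemma, this is impossible if $|I| \leq d$.
\end{proof}

\section{Thin Families of Functions}
\label{app:thin}

We use three classical facts, in which $\dim$ denotes topological dimension.
\begin{enumerate}
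\item[(T1)] If a cube is the union of two closed connected sets, their intersection is connected \citep[\S57]{Kur68}.
\item[(T2)] A continuous map with finite fibers from a $d$-dimensional cube to a metric space has an image of dimension at least $d$ \citep[Chapters IV and VI]{HW41}.
\item[(T3)] The set of points of $\Rset^{\Nset}$ with at most $d-1$ rational coordinates has dimension at most $d-1$ \citep[Chapters II and III]{HW41}.
\end{enumerate}
The first step below is an elementary substitute for the tree of level sets of \citet{Kro50}. The use of (T3) is N\"obeling's projection argument.

\begin{lemma}
\label{lem:count}
Let $d \geq 2$ and $1 \leq r \leq d$. Let $\cU_1,\ldots,\cU_r$ be nonempty countable thin families of continuous functions on a subcube $U$. For a finite $A \subset U$, let $N_k(A)$ be the number of distinct vectors $(u(z))_{u \in \cU_k}$ with $z \in A$. Then $|A| - \sum_{k=1}^r N_k(A)$ is unbounded above.
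\end{lemma}

\begin{proof}
\emph{Making level sets connected.} For $f \in C(U)$ and $a \in U$, define
\[
f_a(x) = \sup\big\{ \min_C f \colon C \subseteq U \text{ compact and connected},\ a,x \in C \big\},
\qquad f^a = -(-f)_a .
\]
A decreasing intersection of compact connected sets is connected. Hence $\{f_a \geq t\}$ is the component of $\{f \geq t\}$ containing $a$, or is empty if $t > f(a)$. We have $f_a \leq f$ and $f_a(a) = f(a)$. Appending a segment to $C$ gives
\[
f_a(x') \geq \min\big(f_a(x), \min_{[x,x']} f\big).
\]
It follows that $f_a$ admits the modulus of continuity of $f$, and that $f_a$ is constant near every point where $f_a < f$. In particular, $f_a$ takes only countably many values on $\{f_a \neq f\}$. It also follows that $f = \sup_{a \in U_0} f_a$, where $U_0$ is a fixed countable dense subset of $U$. The symmetric statements hold for $f^a$.

Let $\cW_k$ be the countable family of functions $w = (u_a)^b$, indexed by $u \in \cU_k$ and $a,b \in U_0$. It has three properties.

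First, the values of $\cW_k$ at a point determine those of $\cU_k$, since $u = \sup_a \inf_b (u_a)^b$.

Second, $\cW_k$ is thin. Indeed, $w$ takes only countably many values on $\{w \neq u\}$. The image of a pair $(w,w')$ thus lies in the union of countably many lines and the compact, nowhere dense image of the corresponding pair $(u,u')$. By Baire's theorem, it has empty interior.

Third, every level set of $w$ is connected or empty. The set $\{w \leq t\}$ is connected or empty by construction. The set $\{w < t\}$ is the component containing $b$ of the relatively open set $\{u_a < t\}$, or is empty if $u_a(b) \geq t$. So $\{w \geq t\}$ is the union of $\{u_a \geq t\}$, which is connected or empty, and the other components of $\{u_a < t\}$. The closure of each of those components meets $\{u_a \geq t\}$. Hence $\{w \geq t\}$ is connected or empty, and (T1) gives the claim.

\emph{Typical level sets.} Let $w,w' \in \cW_k$, and let $J$ be a nondegenerate closed interval with rational endpoints. The set of $t$ with $\{t\} \times J \subseteq (w,w')(U)$ is closed, and it has empty interior by thinness. If $w'$ is not constant on the connected set $\{w = t\}$, then $t$ belongs to one of these countably many sets. Thus, for all $t$ outside a meager set depending on $w$, every member of $\cW_k$, and so every member of $\cU_k$, is constant on $\{w = t\}$. Call such a level \emph{typical} for $w$.

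\emph{Finding a grid.} Let $F \colon U \to \Rset^{\Nset}$ have as its coordinates all members of $\cW_1,\ldots,\cW_r$. If $F$ has an infinite fiber, any nonempty finite subset $A$ of it has $N_k(A) = 1$ for all $k$, and we are done. Otherwise $\dim F(U) \geq d$ by (T2).

Suppose that every projection of $F(U)$ onto $d$ coordinates has empty interior. Fix $d$ coordinates and a rational value for each. The translations $\theta \in \Rset^{\Nset}$ for which some point of $F(U) + \theta$ takes these values form a closed nowhere dense set. By Baire's theorem, some translate of $F(U)$ has no point with $d$ rational coordinates. This contradicts (T3).

Hence the joint image of some $d$ coordinates of $F$ contains a product $J_1 \times \cdots \times J_d$ of open intervals. No two of these coordinates come from the same thin family. So $r = d$, and we may label them $w_k \in \cW_k$. Choose $n$ typical levels for $w_k$ in each $J_k$, and let $A$ contain one preimage of each of the $n^d$ resulting grid points. Then $|A| = n^d$ and $N_k(A) \leq n$ for every $k$. Since $d \geq 2$, the difference $n^d - dn$ tends to infinity.
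\end{proof}

\end{document}
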